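\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\NPS}{\mathsf{NP\text{-}SRPT}}
\newcommand{\ALG}{\mathsf{NP\text{-}SRPT}^{+}}
\newcommand{\Fpool}{F^{\mathsf{SRPT}_{1,N}}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On Removing the Logarithm in Multitask Scheduling: SRPT between the Deterministic and Stochastic Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On $N\geq 2$ machines, every online algorithm for total response time has competitive ratio $\Omega(\ln\alpha)$, where $\alpha$ is the ratio of the largest to the smallest job workload. The much stronger guarantees of queueing theory assume stationary arrivals. We show that independence alone removes the logarithm. Let jobs, with workloads known on arrival, come from a Poisson process whose rate and workload distribution vary arbitrarily over a finite horizon. We prove that the expected total response time of Shortest Remaining Processing Time (SRPT) is $O(N^{3/2})$ times the expected offline optimum, whatever the workloads, the load and the number of jobs. The same holds for an adversarial instance from which each job is deleted independently with constant probability. For jobs that are sequences of tasks, with non-preemptive tasks at most $\beta$ times the smallest job workload, a variant of SRPT that knows the bound on task length has ratio $O(N^{3/2}+\beta)$. Conversely, every online algorithm that does not know the Poisson intensity has ratio $\Omega(N^{3/2}/\sqrt{\ln 2N}+\beta)$. The optimal ratio is therefore $\Theta(1+\beta)$ for fixed $N$, and its growth in $N$ is determined up to a factor $\sqrt{\ln 2N}$.
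\end{abstract}

\section{Introduction}

The response time of a job is the time from its release to its completion. On one machine with preemption, SRPT minimizes total response time on every input \cite{schrage}. On several machines there are two theories, and they reach different conclusions.

In the deterministic theory an adversary writes down the jobs. Leonardi and Raz \cite{lr} proved that SRPT is $O(\log\min\{\alpha,n/N\})$-competitive for $n$ jobs on $N$ machines, and that no online algorithm is better in order, even for $N=2$. In the stochastic theory the input is a stationary $\mathsf{M}/\mathsf{G}/\mathsf{N}$ stream, and SRPT is asymptotically optimal in heavy traffic under a moment condition \cite{grosof,gittins}. Li \cite{li} studied both settings for jobs made of several tasks, some of them non-preemptive. That work introduces $\NPS$, bounds its competitive ratio by $\ln\alpha+\beta+1$, and gives conditions for its heavy-traffic optimality.

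Many workloads fit neither model. Their rate and job mix follow daily cycles, bursts and periods of overload, so they are not stationary. But they come from many independent users, so they are not timed with the precision that the lower bound of \cite{lr} requires. This leads to the following question.

\begin{center}
\textit{If an adversary controls the arrival rate and the workload distribution at every instant, but jobs arrive independently, which terms of $\ln\alpha+\beta$ remain?}
\end{center}

\subsection{Contributions}
We compare the expected cost of an online algorithm with that of the offline optimum. The input is a Poisson process with arbitrary finite intensity, or a fixed list of jobs each of which is absent independently with at least a constant probability.

\begin{itemize}
\item In Section~\ref{sec:upper} we prove that SRPT is $O(N^{3/2})$-competitive on these inputs, with no speed augmentation and no assumption on load or tails. With non-preemptive tasks of known maximum length, a variant of $\NPS$ is $O(N^{3/2}+\beta)$-competitive. To our knowledge, the best previous guarantee in this generality was the worst-case one, which is unbounded already for $N=2$ and $\beta=0$.

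\item In Section~\ref{sec:lower} we prove a lower bound of $\Omega(N^{3/2}/\sqrt{\ln 2N}+\beta)$ on Poisson inputs, for every online algorithm that does not know the intensity. So the term $\ln\alpha$ disappears, the term $\beta$ remains, and $3/2$ is the correct exponent of $N$. A gap of $\sqrt{\ln 2N}$ is left open.
\end{itemize}

\subsection{Analytical challenges and our approach}
Group the jobs into classes by workload, with geometrically growing boundaries. SRPT can fall behind a single machine of speed $N$ by $O(N)$ jobs in each class, and this is the source of $\ln\alpha$. The lag in a class disappears once the smaller jobs leave enough spare capacity. In a stationary queue spare capacity arrives at a constant rate. Our adversary can deliver it in bursts, with a different pattern at each time scale, so no bound in terms of one load $\rho$ is available.

We measure the scarcity of spare capacity by a relative entropy between time and the idle time of a fluid queue, on a partition that becomes coarser as larger classes are added. The entropy starts at zero and stays nonnegative. We show that its increases are paid for by the optimum, and that the lag of SRPT is paid for by its decreases. Telescoping an entropy along nested partitions is a standard device. What is specific here is the link to the optimal cost, which comes from the fluctuation of independent arrivals.

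The exponent has a simple explanation. To make SRPT lag by $N$ jobs in a class, the adversary must release about $N$ such jobs. Their number fluctuates by $\sqrt N$, so it must leave that much room or the optimum suffers too. After about $\sqrt N$ classes this room has doubled the spare capacity. Halving it again costs the optimum only a constant number of jobs. Thus each job held by the optimum can support a lag of $N\cdot\sqrt N$ jobs.

\subsection{Related Work}
\paragraph{Performance of SRPT and its variants}
The comparison of remaining work with a pooled machine goes back to \cite{lr}. Grosof, Scully and Harchol-Balter \cite{grosof} combined it with a tagged-job argument in the $\mathsf{M}/\mathsf{G}/\mathsf{N}$ queue, and Li \cite{li} extended it to non-preemptive tasks. Section~\ref{sec:algo} adapts these arguments. Grosof and Hurtado-Lange \cite{sek} recently gave a policy that improves on SRPT at every load. These stochastic results concern stationary arrivals. In that setting the heavy-traffic results are sharper than ours, since their ratio tends to one.

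\paragraph{Beyond the worst case}
With machines faster by a factor $1+\epsilon$, SRPT is $O(1/\epsilon)$-competitive \cite{fox}. The closest work in spirit is the smoothed analysis of Becchetti et al.\ \cite{smooth}, who perturb workloads to analyze a non-clairvoyant algorithm on one machine. M\"acker et al.\ \cite{macker} perturb workloads to study maximum response time with setup times. Neither concerns the multi-machine bound of \cite{lr}.

\paragraph{Non-preemptive scheduling}
Geng et al.\ \cite{geng} study the worst-case ratio without preemption in terms of $n$ and $N$. Our lower bound in $\beta$ uses the same idea as their randomized lower bound, namely short jobs released at unpredictable times.

\subsection{Paper organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:algo} gives the algorithm and two sample-path bounds. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:con} concludes.

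\section{Model and preliminaries}\label{sec:model}

\paragraph{Deterministic Model}
There are $N$ identical machines of unit speed. A job $j$ has a release date and a finite sequence of tasks, which are processed in order and one at a time. Its workload $p_j\geq p_{\min}>0$ is the total length of its tasks. A non-preemptive task cannot be interrupted once started. At any other point a job may be interrupted and resumed on any machine. Non-preemptive tasks have length at most $\eta$, and $\beta=\eta/p_{\min}$. An online algorithm knows $\eta$ and learns each job at its release date.

Let $F^{\pi}$ be the total response time under $\pi$. It equals the time integral of the number of released, unfinished jobs. Let $F^{*}$ be the offline optimum, and let $\Fpool$ be the cost of SRPT on one machine of speed $N$ with free preemption. That machine can simulate any schedule on $N$ machines, so by \cite{schrage},
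\begin{equation}\label{eq:bench}
\Fpool\leq F^{*},\qquad \sum\nolimits_j p_j\leq F^{*}.
\end{equation}

\paragraph{Stochastic Model}
Fix $\sigma\in(0,1)$.

\begin{definition}[Independent input]
An independent input is the union of two independent random collections of jobs, with release dates in a bounded interval:
\begin{enumerate}
\item a Poisson process on the space of jobs, with an arbitrary finite intensity measure (atoms are allowed);
\item a subset of a fixed finite list, in which each job is included independently, with its own probability of at most $1-\sigma$.
\end{enumerate}
If the list is empty, we call it a Poisson input.
\end{definition}

The algorithm is not told the intensity or the list. Its \emph{competitive ratio} is the supremum of $\E[F^{\pi}]/\E[F^{*}]$ over independent inputs with $0<\E[F^*]<\infty$. We write $c,C$ for positive constants that depend only on $\sigma$ and may change from line to line. For Poisson inputs they are absolute.

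\section{$\ALG$ Algorithm and Sample-Path Analysis}\label{sec:algo}

The algorithm is $\NPS$ of \cite{li}, applied after short tasks have been merged.

\begin{definition}[$\ALG$]
If $\eta=0$, run SRPT with a fixed tie-breaking order. If $\eta>0$, cut each job into \emph{segments}. Repeatedly remove the shortest prefix of length at least $\eta$ that does not end strictly inside a non-preemptive task, or the whole remainder if there is no such prefix. Segments run without interruption. Whenever a machine is free, it starts the next segment of the waiting job with least remaining workload.
\end{definition}

Every segment has length at most $2\eta$, and all but the last segment of a job have length at least $\eta$. The purpose of merging is to limit how often a job can lose its machine.

In this section and the next we choose units of time and work so that each machine has speed $1/N$ and $p_{\min}=2$. The total speed is then $1$, and $\eta=2\beta$. Let $R=256$ and $y_k=R^k$. \emph{Class} $k\geq1$ consists of the jobs with original workload in $(y_{k-1},y_k]$. Let $A_k(I)$ be the work of classes at most $k$ released in the interval $I$, and define
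\[
W_k(t)=\sup_{s\leq t}\big(A_k[s,t]-(t-s)\big).
\]
Every schedule of total speed $1$ has at least $W_k(t)$ unfinished work of these classes at time $t$. Put
\[
\omega_k(t)=\frac{\E[W_k(t)]}{y_k},\quad \Omega_k=\int\omega_k(t)\dd t,\quad \Omega=\sum_{k\geq1}\Omega_k .
\]
An unfinished job of class $i$ accounts for at most $\sum_{k\geq i}y_i/y_k\leq2$ in $\sum_kW_k(t)/y_k$. Hence
\begin{equation}\label{eq:omega}
\Omega\leq 2\,\E[\Fpool].
\end{equation}

\subsection{An upper bound on remaining work}
Under $\ALG$, let $U_k(t)$ be the unfinished work of classes at most $k$, and let $n_k(t)$ be the number of unfinished jobs of class $k$.

\begin{lemma}\label{lem:work}
For all $k\geq0$ and $t$,
\[
U_k(t)\leq W_k(t)+2N(y_k+\eta).
\]
Moreover, at most $N$ unfinished jobs have class above $k$ and remaining workload at most $y_k$.
\end{lemma}

\begin{proof}
Call a time \emph{congested} if some job with remaining workload at most $y_k$ is waiting. If $t$ is not congested, all such jobs are in service and both claims hold.

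Otherwise let $[t_0,t]$ be the maximal congested interval ending at $t$. Let $\mathcal O$ be the set of at most $N$ jobs in service just before $t_0$. Every other unfinished job released before $t_0$ has remaining workload above $y_k$.

During $[t_0,t]$ no machine idles, and a job with remaining workload above $y_k$ is served only to finish a segment begun before $t_0$. So any job of class above $k$ with remaining workload at most $y_k$ lies in $\mathcal O$. Each job of $\mathcal O$ receives at most $y_k+2\eta$ service in $[t_0,t]$. All other service goes to jobs of class at most $k$ released in $[t_0,t]$. Therefore
\[
U_k(t)\leq Ny_k+A_k[t_0,t]-(t-t_0)+N(y_k+2\eta).\qedhere
\]
\end{proof}

The two claims give $n_k(t)\leq N+U_k(t)/y_{k-1}$, and so
\begin{equation}\label{eq:count}
n_k(t)\leq R\,\frac{W_k(t)}{y_k}+CN\Big(1+\frac{\eta}{y_k}\Big).
\end{equation}
Summing \eqref{eq:count} over all nonempty classes is what produces $\ln\alpha$. We will show that the additive term $CN$ is needed in few classes on average.

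\subsection{Spare capacity clears a tagged job}

\begin{lemma}\label{lem:flush}
Let $y_k\geq\eta$. If a job $j$ of class $k$ is released by time $s$ and is unfinished at time $u>s$, then
\[
u-s-A_{k+1}(s,u]-W_{k+1}(s)\leq 5Ny_{k+1}.
\]
\end{lemma}

\begin{proof}
No machine idles while $j$ waits. We split the capacity $u-s$ into four parts.
\begin{enumerate}
\item \emph{Capacity while $j$ is in service.} This is at most $Ny_k$.

\item \emph{Inversions.} An inversion is service given, while $j$ waits, to a job with more remaining workload than $j$. There is none if $\eta=0$. Otherwise, in each waiting spell of $j$, inversions come only from the at most $N$ segments in progress when the spell begins. Job $j$ has at most $y_k/\eta+1$ segments, and hence at most that many spells. Inversions total at most $2N(y_k+\eta)\leq4Ny_k$.

\item \emph{Other service, while $j$ waits, to classes above $k+1$.} A job receiving such service has remaining workload at most $y_k$, so it receives at most $y_k$ of it. By Lemma~\ref{lem:work}, at most $N$ of these jobs had remaining workload at most $y_{k+1}$ at time $s$. Each of the others exceeded $j$ in remaining workload by at least $y_k$ at time $s$ or at its later release. Since machines have equal speed, only inversions can close this gap. So there are at most $4N$ others, and this part is at most $5Ny_k$.

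\item \emph{The rest.} It goes to classes at most $k+1$. By Lemma~\ref{lem:work} it is at most $W_{k+1}(s)+4Ny_{k+1}+A_{k+1}(s,u]$.
\end{enumerate}
The claim follows because $10y_k\leq y_{k+1}$.
\end{proof}

\section{Competitive Ratio of $\ALG$ with Independent Arrivals}\label{sec:upper}

Our main result is the following, stated for machines of unit speed.

\begin{theorem}\label{thm:upper}
For every $N\geq1$ and every independent input,
\[
\E[F^{\ALG}]\leq CN^{3/2}\,\E[\Fpool]+C\beta\,\E\Big[\sum\nolimits_jp_j\Big].
\]
Hence $\ALG$ has competitive ratio $O(N^{3/2}+\beta)$. In particular, when all tasks are preemptive, SRPT has competitive ratio $O(N^{3/2})$.
\end{theorem}

We return to the units of Section~\ref{sec:algo} and assume $\Omega<\infty$, since otherwise there is nothing to prove. Let $\lambda_k(I)$ be the expected number of class $k$ jobs released in $I$, and let $\psi(x)=\min\{x,\sqrt x\}$. We need the following moment estimates, which are proved in the Appendix.

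\begin{lemma}\label{lem:fluct}
Let $X$ be the total workload, minus its mean, of the jobs released in a given interval from a given set of classes. Suppose these workloads are at most $y$, and let $v=\mathrm{Var}(X)$.
\begin{enumerate}
\item[(a)] $\E[X^+]\geq v/\big(2\sqrt{3v+y^2}\big)$.
\item[(b)] $\Prob(X\leq y)\geq1/16$.
\item[(c)] There is $\gamma\in(0,1)$, depending only on $\sigma$, with the following property. If the jobs are those of a single class $k$ and their expected number is $\lambda$, then $v\geq\sigma\lambda y_{k-1}^2$ and $\E[(X-\gamma y_k)^+]\geq c\,y_k\psi(\lambda)$.
\end{enumerate}
\end{lemma}

\subsection{Fluid idle time and the optimal cost}
Consider the deterministic queue of speed $1$ fed by the mean input $\bar A_k=\E[A_k]$. Its workload $f_k$ and its idle-time measure $J_k$ are
\begin{align}
f_k(t)&=\sup_{s\leq t}\big(\bar A_k[s,t]-(t-s)\big),\notag\\
J_k(s,t]&=\sup_{s\leq u\leq t}\big(u-s-\bar A_k(s,u]-f_k(s)\big)^+.\label{eq:J}
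\end{align}
They satisfy the usual balance equation
\begin{equation}\label{eq:bal}
f_k(t)=f_k(s)+\bar A_k(s,t]-(t-s)+J_k(s,t].
\end{equation}
The measure $J_0$ is Lebesgue measure on $\mathbb R$. By \eqref{eq:J}, $J_k\leq J_{k-1}$, and each $J_k$ agrees with $J_0$ outside a bounded interval. Let $S_k=J_{k-1}-J_k$ be the idle time that class $k$ consumes.

The next lemma says that if little idle time is left in an interval, then arrivals in that interval are costly to every algorithm. It would fail for deterministic inputs.

\begin{lemma}\label{lem:cost}
Let $k\geq1$, $s<t$ and $J_k(s,t]\leq\gamma y_k$. Then
\[
\psi\big(\lambda_k(s,t]\big)+\psi\big(S_k(s,t]/y_k\big)\leq C\omega_k(t).
\]
If also $\omega_k(t)\leq1$, then $\lambda_i(s,t]\leq C(y_k/y_i)^2$ for $1\leq i\leq k$.
\end{lemma}

\begin{proof}
The supremum defining $f_k(s)$ is attained at some $s_0\leq s$, by upper semicontinuity. By \eqref{eq:bal},
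\begin{equation}\label{eq:s0}
\bar A_k[s_0,t]-(t-s_0)=f_k(t)-J_k(s,t]\geq-\gamma y_k.
\end{equation}
Let $X_i$ be the centered work of class $i$ released in $[s_0,t]$. Then $W_k(t)\geq(X_1+\dots+X_k-\gamma y_k)^+$. The $X_i$ are independent, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
y_k\,\omega_k(t)\geq\E[(X_i-\gamma y_k)^+],\qquad 1\leq i\leq k.
\end{equation}
Taking $i=k$ and using Lemma~\ref{lem:fluct}(c), we get $\psi(\lambda_k[s_0,t])\leq C\omega_k(t)$.

Next, \eqref{eq:bal} and the definition of $f_{k-1}(s)$ give
\[
J_{k-1}(s,t]\leq f_{k-1}(t)-\bar A_{k-1}[s_0,t]+(t-s_0).
\]
Combining this with the equality in \eqref{eq:s0} and with $f_{k-1}\leq f_k$, we obtain $S_k(s,t]\leq y_k\lambda_k[s_0,t]$. The first claim follows.

If $\omega_k(t)\leq1$, then $\E[X_i^+]\leq2y_k$ by \eqref{eq:jensen}. Lemma~\ref{lem:fluct}(a) then gives $\mathrm{Var}(X_i)\leq49y_k^2$, and the variance bound in Lemma~\ref{lem:fluct}(c) gives the second claim.
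\end{proof}

\subsection{An entropy bound on the irregularity of idle time}
Let $z_k=\gamma y_k/4$ and $\varepsilon=4/R=1/64$. We construct nested deterministic partitions of $\mathbb R$ into intervals of the form $(s,t]$, called \emph{cells} and \emph{blocks}. At level $k$, every cell $B$ will satisfy
\[
z_k\leq J_k(B)\leq2z_k,
\]
and the blocks will be pairs of adjacent cells.

At level $0$ the cells have length $z_0$ and are paired in either way. For $k\geq1$, each level $k-1$ block $b$ has
\[
J_k(b)\leq J_{k-1}(b)\leq4z_{k-1}=\varepsilon z_k.
\]
Starting from any block boundary and moving in both directions, merge consecutive level $k-1$ blocks until their $J_k$-measure reaches $z_k$. This gives the level $k$ cells $(B_g)_{g\in\mathbb Z}$. Write $|B|$ for length, and define
\[
d_g=\frac{|B_g|}{J_k(B_g)},\qquad D_k=z_k\sum_g\big(\sqrt{d_{g+1}}-\sqrt{d_g}\big)^2 .
\]
The sum is finite, because $d_g=1$ for all but finitely many $g$. There are two ways to pair adjacent cells. We form the level $k$ blocks by a pairing whose pairs contribute at least half of $D_k$.

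The quantity $D_k$ bounds the error made in moving a charge from one cell to another. For $x_g\in[0,x]$ and any integer $j$,
\begin{equation}\label{eq:shift}
\sum_g|B_{g+j}|\,x_g\leq4\sum_g|B_g|\,x_g+4j^2xD_k .
\end{equation}
Indeed, $|B_{g+j}|\leq2z_kd_{g+j}\leq4|B_g|+4z_k(\sqrt{d_{g+j}}-\sqrt{d_g})^2$, and we apply the Cauchy--Schwarz inequality to the $|j|$ increments.

For a level $k$ cell $B$, let $B^+$ be the next cell, and put
\[
a(B)=\min\Big\{1,\inf_{t\in B^+}\omega_k(t)\Big\}.
\]
Then $\sum_B|B^+|\,a(B)\leq\Omega_k$. Since $J_k(B\cup B^+)\leq\gamma y_k$, Lemma~\ref{lem:cost} shows that whenever $a(B)<1$,
\begin{align}
\lambda_k(B)+S_k(B)/y_k&\leq Ca(B),\label{eq:quiet1}\\
\lambda_i(B)&\leq C(y_k/y_i)^2\quad(1\leq i\leq k).\label{eq:quiet2}
\end{align}

For $e>0$ define $\Ent(B,e)=|B|\ln(|B|/e)$. If $B$ is partitioned into intervals $b$ with weights $e_b>0$, the log-sum inequality and $\ln x\leq x-1$ give
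\begin{equation}\label{eq:logsum}
\Ent(B,e)\leq\sum_b\Ent(b,e_b)+|B|\,\frac{\sum_be_b-e}{e}.
\end{equation}

\begin{lemma}\label{lem:cell}
Let $B$ be a level $k$ cell with $k\geq1$. Let $b_1,b_2,\dots$ be, in time order, either its level $k-1$ blocks or its level $k-1$ cells. Then
\begin{align*}
\Ent(B,J_k(B))\leq{}&\sum_j\Ent(b_j,J_{k-1}(b_j))+C\int_B\omega_k\\
&+|B|\min\{2\varepsilon,\,S_k(B)/z_k\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $u_0=1$ and $u_j=u_{j-1}+S_k(b_j)/(\varepsilon z_k)$. Since $S_k(b_j)\leq J_{k-1}(b_j)\leq\varepsilon z_k$, we have $u_j\leq2u_{j-1}$. Therefore
\[
\sum_j\frac{u_j-u_{j-1}}{u_{j-1}^2}\leq2\sum_j\Big(\frac1{u_{j-1}}-\frac1{u_j}\Big)\leq2 .
\]
Take the weights $e_j=J_{k-1}(b_j)/u_{j-1}^2$. They satisfy
\[
\sum_je_j-J_k(B)\leq\sum_j\frac{S_k(b_j)}{u_{j-1}^2}\leq\min\{2\varepsilon z_k,S_k(B)\}.
\]
Also $\Ent(b_j,e_j)=\Ent(b_j,J_{k-1}(b_j))+2|b_j|\ln u_{j-1}$. Let $s$ be the left endpoint of $B$. For $t\in b_j$, the bound $\ln(1+x)\leq\psi(x)$ and Lemma~\ref{lem:cost} give
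\[
\ln u_{j-1}\leq C\psi\big(S_k(s,t]/y_k\big)\leq C\omega_k(t).
\]
Now apply \eqref{eq:logsum} with $e=J_k(B)\geq z_k$.
\end{proof}

\begin{lemma}\label{lem:entropy}
We have $\sum_{k\geq1}D_k\leq C\Omega$. Moreover, summing over the cells of all levels $k\geq1$, we have $\sum_B|B|\,a(B)\leq C\Omega$.
\end{lemma}

\begin{proof}
Let $\Phi_k=\sum_b\Ent(b,J_k(b))$, summed over level $k$ blocks. It has finitely many nonzero terms. Also $\Phi_0=0$, and $\Phi_k\geq0$ because $J_k(b)\leq|b|$.

\emph{Forming cells.} By \eqref{eq:quiet1}, $\min\{2\varepsilon,S_k(B)/z_k\}\leq Ca(B)$ for every cell $B$. Use \eqref{eq:shift} with $j=-1$ and $x=2\varepsilon$ to move this charge from $B$ to $B^+$. Summing Lemma~\ref{lem:cell} over level $k$ cells then gives
\[
\sum_B\Ent(B,J_k(B))\leq\Phi_{k-1}+C\Omega_k+8\varepsilon D_k .
\]

\emph{Forming blocks.} Suppose $B_g$ and $B_{g+1}$ are paired, and let $\bar d$ be the ratio of length to $J_k$-measure for their union. Merging them lowers the sum by
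\[
\sum_{i\in\{g,g+1\}}J_k(B_i)\Big(d_i\ln\frac{d_i}{\bar d}-d_i+\bar d\Big).
\]
Since $x\ln(x/w)-x+w\geq(\sqrt x-\sqrt w)^2$, this is at least $\frac{z_k}2(\sqrt{d_{g+1}}-\sqrt{d_g})^2$. By the choice of pairing, the total decrease is at least $D_k/4$.

As $8\varepsilon=1/8$, we conclude that
\[
\Phi_k\leq\Phi_{k-1}+C\Omega_k-D_k/8 .
\]
Summing over $k$ proves the first claim. At level $k$, \eqref{eq:shift} gives $\sum_B|B|\,a(B)\leq4\Omega_k+4D_k$, which proves the second.
\end{proof}

\subsection{Bounding the recent arrivals}
Let $m$ be the least integer with $z_m\geq16Ny_1$. Then
\begin{equation}\label{eq:m}
z_{k+m}\geq16Ny_{k+1},\qquad R^m\leq CN .
\end{equation}
By Lemma~\ref{lem:flush}, the idle time in a level $k+m$ cell is of the order needed to clear class $k$. We therefore count the class $k$ arrivals in such a cell, up to a cap of $N$:
\[
\Gamma_k=\sum_{B\text{ cell of level }k+m}|B|\min\{N,\lambda_k(B)\}.
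\]

\begin{lemma}\label{lem:reserve}
$\sum_{k\geq1}\Gamma_k\leq CN^{3/2}\,\Omega$.
\end{lemma}

\begin{proof}
We run the entropy argument a second time. Each class now reserves some idle time for $m$ levels and then returns it. For a small constant $\kappa\in(0,1]$, let
\[
M_i(B)=\kappa\,y_i\min\{N,\lambda_i(B)\}/\sqrt N\qquad(i\geq1),
\]
and let $M_i=0$ for $i\leq0$. Each $M_i$ is monotone and subadditive in $B$. For a level $k$ cell $B$, define
\[
e_k(B)=J_k(B)-\min\Big\{\frac{z_k}2,\sum_{i=k-m+1}^{k}M_i(B)\Big\}.
\]
Then $z_k/2\leq e_k(B)\leq2z_k$. Let $\Psi_k=\sum_B\Ent(B,e_k(B))$, summed over level $k$ cells. As before, $\Psi_k$ is finite and nonnegative, and $\Psi_0=0$.

We claim that for $k\geq1$, with $b$ ranging over the level $k-1$ cells in $B$,
\begin{multline}\label{eq:claim}
\Ent(B,e_k(B))+|B|\frac{M_{k-m}(B)}{2z_k}\\
\leq\sum_b\Ent(b,e_{k-1}(b))+C|B|\,a(B)+C\int_B\omega_k .
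\end{multline}

\emph{Case $a(B)=1$.} We have $e_k(B)\geq J_k(B)/2$ and $e_{k-1}(b)\leq J_{k-1}(b)$. By \eqref{eq:m}, $M_{k-m}(B)\leq z_k$. So \eqref{eq:claim} follows from Lemma~\ref{lem:cell}.

\emph{Case $a(B)<1$.} Put $\theta_i=\sqrt N\,y_i/y_k$. The cap $N$ and \eqref{eq:quiet2} give
\[
M_i(B)\leq C\kappa\,y_k\min\{\theta_i,1/\theta_i\}\qquad(1\leq i\leq k).
\]
The $\theta_i$ form a geometric sequence, so $\sum_{i\leq k}M_i(B)\leq C\kappa y_k$. Fix $\kappa$, depending only on $\sigma$, so that this is at most $z_{k-1}/2$. Then the truncation is inactive in $e_k(B)$ and in every $e_{k-1}(b)$. By subadditivity,
\[
\sum_be_{k-1}(b)-e_k(B)\leq S_k(B)+M_k(B)-M_{k-m}(B).
\]
By \eqref{eq:quiet1}, $S_k(B)+M_k(B)\leq Cz_ka(B)$. So \eqref{eq:claim} follows from \eqref{eq:logsum}.

Now sum \eqref{eq:claim} over all cells and levels. The terms $\Psi_k$ telescope, and Lemma~\ref{lem:entropy} gives
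\[
\sum_{k\geq1}\ \sum_{B\text{ cell of level }k+m}|B|\frac{M_k(B)}{z_{k+m}}\leq C\Omega .
\]
Finally, $M_k(B)/z_{k+m}\geq c\min\{N,\lambda_k(B)\}/N^{3/2}$ by \eqref{eq:m}.
\end{proof}

\subsection{Putting the pieces together}
It remains to pass from fluid idle time to the actual schedule.

\begin{lemma}\label{lem:lag}
If $k\geq1$ and $y_k\geq\eta$, then
\[
\int\E\big[\min\{N,n_k(t)\}\big]\dd t\leq C\Gamma_k+CN(\Omega_{k+m}+D_{k+m}).
\]
\end{lemma}

\begin{proof}
Let $\ell=k+m$, and let $(B_g)$ be the level $\ell$ cells. Choose $s_g\in B_g$ with $|B_g|\,\omega_\ell(s_g)\leq\int_{B_g}\omega_\ell$. The interval $(s_g,s_{g+2}]$ contains $B_{g+1}$. So by \eqref{eq:J} it contains a point $u_g$ with
\[
u_g-s_g-\bar A_\ell(s_g,u_g]\geq3z_\ell/4 .
\]
Define the events
\begin{align*}
G_g&=\{A_{k+1}(s_g,u_g]\leq\bar A_{k+1}(s_g,u_g]+y_{k+1}\},\\
E_g&=\{W_\ell(s_g)>z_\ell/4\}.
\end{align*}
Lemma~\ref{lem:fluct}(b) gives $\Prob(G_g)\geq1/16$, and Markov's inequality gives $\Prob(E_g)\leq C\omega_\ell(s_g)$. On $G_g\setminus E_g$, by \eqref{eq:m},
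\[
u_g-s_g-A_{k+1}(s_g,u_g]-W_{k+1}(s_g)\geq7Ny_{k+1}.
\]
On this event, Lemma~\ref{lem:flush} shows that every class $k$ job released by $s_g$ is finished by $s_{g+2}$.

Fix $t\in B_g$, and put $g_i=g-2i-1$ for $i\geq0$. Let $I_0=(s_{g_0},t]$ and $I_i=(s_{g_i},s_{g_{i-1}}]$ for $i\geq1$. Let $Z_i$ be the number of class $k$ arrivals in $I_i$. Let $\tau$ be the least $i\geq1$ for which $G_{g_i}$ occurs. Unless $E_{g_\tau}$ occurs, every class $k$ job present at time $t$ arrived in $I_0\cup\dots\cup I_\tau$. Hence
\[
\min\{N,n_k(t)\}\leq\sum_{i\geq0}\mathbf 1_{\{\tau\geq i\}}\big(\min\{N,Z_i\}+N\mathbf 1_{E_{g_i}}\big).
\]
The event $\{\tau\geq i\}$ depends only on the arrivals in $I_1,\dots,I_{i-1}$. It is therefore independent of $Z_i$ and $E_{g_i}$, and its probability is at most $(15/16)^{i-1}$. Each $I_i$ is covered by at most three consecutive cells, starting with $B_{g_i}$. With
\[
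x_g=\min\{1,\ \lambda_k(B_g)/N+\omega_\ell(s_g)\},
\]
we obtain
\[
\E\big[\min\{N,n_k(t)\}\big]\leq CN\sum_{j\geq0}(15/16)^{j/2}\,x_{g-j}.
\]
Integrate over $t$ and apply \eqref{eq:shift} for each $j$. The result is at most $CN\big(\sum_g|B_g|x_g+D_\ell\big)$. Since $\sum_g|B_g|x_g\leq\Gamma_k/N+\Omega_\ell$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For classes with $y_k\geq\eta$, \eqref{eq:count} implies
\[
n_k(t)\leq R\,W_k(t)/y_k+C\min\{N,n_k(t)\}.
\]
By Lemmas~\ref{lem:entropy}, \ref{lem:reserve} and~\ref{lem:lag}, these classes contribute at most $CN^{3/2}\Omega$ to the expected total response time.

There are classes with $y_k<\eta$ only if $\eta>1$. Let $b(t)$ be the number of busy machines. If $b(t)<N$, there are only $b(t)$ jobs in the system. If $b(t)=N$, we sum \eqref{eq:count} over these classes, using $1\leq\eta/y_k$. In both cases,
\[
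\sum_{k:\,y_k<\eta}n_k(t)\leq R\sum_kW_k(t)/y_k+C\eta\,b(t).
\]
Here $\eta=2\beta$, and $\int b(t)\dd t$ is the total processing time, which is $\sum_jp_j$ in the original units. The theorem follows from \eqref{eq:omega} and \eqref{eq:bench}.
\end{proof}

\section{Competitive Ratio Lower Bound}\label{sec:lower}

In this section machines have unit speed, and the notation of Section~\ref{sec:upper} is no longer in force.

\begin{theorem}\label{thm:lower}
Let $N\geq1$ and $\beta\geq0$. For every randomized online algorithm $\pi$ that does not know the intensity, there is a Poisson input, with non-preemptive tasks of length at most $\beta p_{\min}$, on which
\[
\E[F^{\pi}]\geq c\Big(\frac{N^{3/2}}{\sqrt{\ln2N}}+\beta\Big)\E[F^{*}].
\]
\end{theorem}

We prove the two terms separately in Propositions~\ref{pro:N} and~\ref{pro:beta}. Every ratio is at least $1$, so it suffices to treat large $N$ in the first and $\beta\geq1$ in the second. Both proofs draw the intensity at random from a finite set. An inequality that holds on average over this choice holds for at least one intensity.

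\subsection{A nearly critical stream with few waiting jobs}
We first show that $O(N)$ jobs in the system suffice to fill all but an exponentially small fraction of the capacity. This is a multi-machine counterpart of the logarithmic growth of SRPT's response time under very heavy tails \cite{lin}.

\begin{lemma}\label{lem:stream}
Let $N\geq2$, $\delta=2e^{-N/2}$ and $T>0$. There is a time-homogeneous Poisson stream of preemptive jobs, with finitely many workloads in $(0,1]$, that brings work at rate at least $(1-\delta)N$. It admits a schedule in which the number $n(t)$ of unfinished jobs satisfies $\E[n(t)^2]\leq CN^2$ for all $t\in[0,T]$.
\end{lemma}

\begin{proof}
We use types $h=1,\dots,4N$, with time scales $\Delta_1\leq\dots\leq\Delta_{4N}=1$ to be chosen. Let $s_h=\Prob(\mathrm{Bin}(h-1,\frac12)<N)$. Type $h$ jobs arrive at rate $1/(2\Delta_h)$ and have workload $(1-\delta/2)s_h\Delta_h$. By Hoeffding's inequality,
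\[
\tfrac12\sum\nolimits_hs_h=\E\big[\min\{N,\mathrm{Bin}(4N,\tfrac12)\}\big]\geq(1-\delta/2)N .
\]
This gives the claimed rate of work.

Feed each type $h$ to its own virtual first-come first-served queue with service time $\Delta_h$. Make these $\mathsf M/\mathsf D/1$ queues stationary by adding fictitious arrivals before time $0$. Their busy indicators $\xi_h(t)$ are independent and have mean $1/2$. Let $\chi_h(t)$ indicate the event $\sum_{i<h}\xi_i(t)<N$. The process $\chi_h$ is stationary, has mean $s_h$, and is independent of the type $h$ arrivals.

The type $h$ job in virtual service gets a real machine whenever $\chi_h(t)=1$. This uses at most $N$ machines. A job still unfinished at the end of its virtual service is \emph{abandoned} until time $T$. Given the type $h$ arrivals, each type $h$ job is abandoned with probability
\[
q_h=\Prob\Big(\int_0^{\Delta_h}\chi_h(t)\dd t<(1-\delta/2)s_h\Delta_h\Big).
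\]
Clearly $q_1=0$. A stable $\mathsf M/\mathsf D/1$ queue is regenerative with spread-out cycles, so $\xi_i(0)$ and $\xi_i(u)$ become independent as $u/\Delta_i\to\infty$ \cite{asmussen}. Hence the covariance of $\chi_h(0)$ and $\chi_h(u)$ tends to $0$ as $u/\Delta_{h-1}\to\infty$, uniformly over the smaller scales. By Chebyshev's inequality, $q_h\to0$ as $\Delta_{h-1}/\Delta_h\to0$, with the same uniformity.

Let $K_h$ be the number of type $h$ arrivals in $[0,T]$, and let $Y_h$ be the number of these that are abandoned. Then $\E[Y_h^2]\leq\E[K_hY_h]=q_h\E[K_h^2]$, and $\E[K_h^2]$ depends only on $T$ and $\Delta_h$. So we can choose the scales, from largest to smallest, such that $\E[Y_h^2]\leq1$ for all $h$. Each virtual queue length has a bounded second moment. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Dependence on the number of machines}
The construction nests many copies of the conflict between long and short jobs used by Leonardi and Raz \cite{lr}. Each copy leaves just enough room for Poisson fluctuations.

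\begin{proposition}\label{pro:N}
For large $N$, every online algorithm has ratio $\Omega(N^{3/2}/\sqrt{\ln N})$ on Poisson inputs with preemptive jobs.
\end{proposition}

\begin{proof}
With $\delta=2e^{-N/2}$, put
\begin{gather*}
\epsilon=6\sqrt{\ln N/N},\qquad M=N^2,\\
\ell=\lfloor N/(800\epsilon)\rfloor,\qquad\delta_i=\delta(1+200\epsilon)^i .
\end{gather*}
Then $\delta_i\leq2e^{-N/4}$ for $i\leq\ell$.

\paragraph{The input}
We switch the stream of Lemma~\ref{lem:stream}, called the \emph{background}, on and off. A level $0$ \emph{round} is an interval of length $T_0=1$ with the background on. For $1\leq i\leq\ell$, a level $i$ round has three consecutive parts:
\begin{itemize}
\item an \emph{opening} of length $2x_i$;
\item a \emph{body} of length $L_i$, made of independent level $i-1$ rounds;
\item a \emph{closing} of length $2x_i$.
\end{itemize}
Here $x_i=64\delta_{i-1}L_i$, and $L_i$ is a multiple of $T_{i-1}$ large enough that $x_i\geq64MT_{i-1}$. The round has length $T_i=L_i+4x_i$.

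Two Poisson batches arrive at the start of the opening. \emph{Long} jobs have workload $2x_i$ and mean number $(1-\epsilon)\lfloor N/2\rfloor$. \emph{Short} jobs have workload $x_i/M$ and mean number $(1-\epsilon)NM$.

Each round is independently \emph{exceptional} with probability $1/M$, and \emph{ordinary} otherwise. In an ordinary round the background is off in the opening and on in the closing. In an exceptional round it is on in the second half of the opening, and off in the first half and in the closing.

The input is one level $\ell$ round, and the background is chosen for the horizon $T=T_\ell$. Given the kinds of all rounds, this is a Poisson input. The fraction of $[0,T]$ covered by openings and closings is at most
\begin{equation}\label{eq:frac}
\sum\nolimits_i4x_i/L_i\leq512\,\ell\,e^{-N/4}=o(N^{-3}).
\end{equation}

The \emph{slack} of an interval is $N$ times its length minus the expected work released in it. The opening and closing together have slack at most $(2\epsilon N+1+2\delta N)x_i$ in an ordinary round, and at most $4Nx_i$ in an exceptional one. On average this is at most
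\[
3\epsilon Nx_i=192\,\epsilon N\delta_{i-1}L_i .
\]
By induction, a level $i$ round has slack at most $N\delta_iT_i$. Hence any initial part of its body has slack at most
\begin{equation}\label{eq:slack}
N\delta_{i-1}L_i+NT_{i-1}\leq Nx_i/32 .
\end{equation}

\paragraph{The offline cost}
Serve the background by the schedule of Lemma~\ref{lem:stream}, on a clock that runs only while the background is on. This contributes $O(N)$ expected jobs at each time.

Keep a pool of long jobs and a pool of short jobs for each level. Each round admits up to $\lfloor N/2\rfloor$ long jobs and $NM$ short jobs from the pools of its level. An ordinary round finishes all of them in its opening, with the long jobs on $\lfloor N/2\rfloor$ machines and the short jobs on the others. An exceptional round finishes the short jobs in the first half of its opening, and the long jobs in its closing.

By \eqref{eq:frac}, admitted jobs cost $o(T)$ during the openings and closings of their rounds. Long jobs waiting through the bodies of exceptional rounds cost at most $\ell NT/M=o(NT)$ in expectation.

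The number $Q$ of jobs left in a pool follows the recursion $Q\mapsto(Q+X-K)^+$. Here $K\geq N/3$ is the admission limit, and $X$ is Poisson with mean $(1-\epsilon)K$. So $Q$ is stochastically dominated by the maximum of the random walk with steps $X-K$. For $\theta=-\ln(1-\epsilon)\geq\epsilon$,
\[
\E[e^{\theta(X-K)}]\leq e^{-K\epsilon^2/2}\leq N^{-6}.
\]
Using $(x^+)^2\leq2\theta^{-2}e^{\theta x}$ gives
\[
\E[Q^2]\leq2\epsilon^{-2}\sum\nolimits_{n\geq1}N^{-6n}\leq N^{-5}.
\]
There are $2\ell\leq N^{3/2}$ pools, so their total content has second moment $o(1)$.

The number of jobs left at time $T$ thus has second moment $O(N^2)$. Finishing them in any order costs $O(x_\ell N^2)=o(T)$ in expectation. Altogether, $\E[F^*]=O(NT)$.

\paragraph{The online cost}
Let $V_x(t)$ be the algorithm's unfinished work from jobs of original workload at most $x$. The $2\ell$ thresholds $x_i/M$ and $2x_i$ are separated by factors of at least $2$. So the number $n(t)$ of unfinished jobs satisfies
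\begin{equation}\label{eq:nlow}
2n(t)\geq\sum_{i=1}^{\ell}\Big(\frac{V_{2x_i}(t)}{2x_i}+\frac{V_{x_i/M}(t)}{x_i/M}\Big).
\end{equation}

Fix a level $i$ round and write $x=x_i$. Let $w$ be the service given to its long jobs in the first half of its opening. Since the algorithm is online, $w$ is independent of the kind of the round. There are two cases.
\begin{itemize}
\item \emph{$\E[w]\leq Nx/4$.} Condition on the round being ordinary. Each long job receives at most $x$ service in the second half of the opening. So at the end of the opening,
\[
\E[V_{2x}]\geq(1-\epsilon)\lfloor N/2\rfloor x-Nx/4\geq Nx/8 .
\]
\item \emph{$\E[w]>Nx/4$.} Condition on the round being exceptional. The short jobs receive at most $Nx-w$ service in the first half of the opening, and the background is on in the second half. So at the end of the opening,
\[
\E[V_{x/M}]\geq(1/4-\epsilon-\delta)Nx\geq Nx/8 .
\]
\end{itemize}
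Every job released in the body has workload at most $x/M$. By \eqref{eq:slack}, the relevant conditional expectation stays at least $Nx/16$ throughout the body. The $i$th term of \eqref{eq:nlow} therefore has expectation at least $(1-1/M)N/32$ in the first case. In the second case its expectation is at least $(1/M)\cdot MN/16$.

By \eqref{eq:frac}, at least half of the times in $[0,T]$ lie in a body at every level. Hence $\E[F^\pi]=\Omega(\ell NT)$, and the ratio is $\Omega(\ell)=\Omega(N^{3/2}/\sqrt{\ln N})$.
\end{proof}

\subsection{Dependence on non-preemptivity}

\begin{proposition}\label{pro:beta}
For all $N\geq1$ and $\beta\geq1$, every online algorithm has ratio $\Omega(\beta)$ on Poisson inputs.
\end{proposition}

\begin{proof}
Let $T$ be a large multiple of $\beta$. Divide $[0,T]$ into frames of length $\beta$, and each frame into two equal slots. Each slot is \emph{active} independently with probability $1/2$. During active slots, preemptive jobs of workload $1$ arrive at rate $63N/64$. \emph{Large} jobs, each a single non-preemptive task of length $\beta$, arrive at rate $N/(8\beta)$ throughout $[0,T]$.

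Offline, assign each job to a uniformly random machine. A machine serves its unit jobs during active slots, as an $\mathsf M/\mathsf D/1$ queue of load $63/64$. It serves one waiting large job in each frame that has no active slot. Such a frame has probability $1/4$, while the mean number of large arrivals per frame and machine is $1/8$. All queue lengths therefore have bounded second moments, and $\E[F^*]=O(NT)$.

For the online algorithm, let $Y$ be the number of large jobs not started by time $T-\beta$. Suppose first that $\E[Y]\geq NT/(16\beta)$. At least $Y-N$ large jobs are still unstarted at time $T$, and they cost at least $\beta((Y-N)^+)^2/(2N)$. By Jensen's inequality the expected cost is $\Omega(NT^2/\beta)$, which exceeds $\beta NT$ for large $T$.

Otherwise, the expected number of large jobs started by time $T-\beta$ is at least $NT/(16\beta)$. Each of them runs throughout some slot that begins strictly after the job starts. For a given slot, let $b$ count the large jobs that do so. The average of $\E[b]$ over the $2T/\beta$ slots is at least $N/32$, and $b$ is independent of whether the slot is active.

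If the slot is active, the expected number of unit jobs present at time $u$ into the slot is at least $(\E[b]-N/64)u$. Integrating over all slots gives
\[
\E[F^\pi]\geq\frac{2T}{\beta}\cdot\frac12\cdot\frac N{64}\cdot\frac{\beta^2}8=\frac{\beta NT}{512}.\qedhere
\]
\end{proof}

\subsection{Discussions}
\paragraph{Correlated demand}
Theorem~\ref{thm:upper} is linear in the law of the input, so it also holds for mixtures of independent inputs. This covers Markov-modulated and other doubly stochastic Poisson arrivals over a finite horizon, provided the random intensity does not react to the algorithm.

\paragraph{Parallel tasks}
Suppose that the tasks of a job form a precedence graph and may run in parallel. Run $\ALG$ on any topological order. The bound $\Fpool\leq F^*$ still holds, and $\sum_jp_j\leq N\Fpool$. Theorem~\ref{thm:upper} then gives ratio $O(N^{3/2}+N\beta)$ against an optimum that exploits parallelism. For $\beta=0$ this is within $O(\sqrt{\ln2N})$ of optimal, by Proposition~\ref{pro:N}.

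\section{Conclusion}\label{sec:con}
When jobs arrive independently, the optimal competitive ratio of multitask scheduling lies between $\Omega(N^{3/2}/\sqrt{\ln2N}+\beta)$ and $O(N^{3/2}+\beta)$, however the arrival rate and workloads vary. For a fixed number of machines, the logarithmic loss of the deterministic theory thus needs exactly timed inputs, whereas the loss from non-preemptive tasks does not. We leave open the factor $\sqrt{\ln2N}$, the sharp dependence on $\sigma$, and the best ratio for an algorithm that knows the intensity.

\appendix[Proof of Lemma~\ref{lem:fluct}]

We use the fourth moment method \cite{berger}.

(a) The variable $X$ is the sum of a centered compound Poisson variable with jumps at most $y$ and independent centered variables bounded by $y$. The fourth cumulant of each summand is at most $y^2$ times its variance. Hence $\E[X^4]\leq3v^2+y^2v$. H\"older's inequality gives $v^3\leq(\E|X|)^2\,\E[X^4]$. The claim follows because $\E[X^+]=\E[X^-]=\E|X|/2$.

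(b) If $v\leq y^2$, Cantelli's inequality gives $\Prob(X>y)\leq1/2$. If $v>y^2$, the bound above gives $\E[X^-]\geq\sqrt v/4$. The Cauchy--Schwarz inequality then gives $\Prob(X<0)\geq1/16$.

(c) A listed job of workload $p$ and probability $q$ contributes $q(1-q)p^2\geq\sigma qp^2$ to the variance. The Poisson part contributes the integral of $p^2$ against its intensity. So $v\geq\sigma\lambda y_{k-1}^2$.

Put $\lambda_0=1/(4R)$. For $\lambda\geq\lambda_0$, part (a) with $y=y_k$ gives $\E[X^+]\geq c_1y_k\sqrt\lambda$, where $c_1>0$ depends only on $\sigma$. Choose
\[
\gamma=\min\{1/(4R),\ c_1\sqrt{\lambda_0}/2\}.
\]
Then $\E[(X-\gamma y_k)^+]\geq c_1y_k\sqrt\lambda/2$ for $\lambda\geq\lambda_0$.

For $\lambda<\lambda_0$, the mean workload is at most $y_k/(4R)$. At least one job is released with probability at least $1-e^{-\lambda}\geq\lambda/2$. On that event, $X-\gamma y_k\geq y_k/(2R)$. Hence $\E[(X-\gamma y_k)^+]\geq\lambda y_k/(4R)$. \qed

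\end{document}
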